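# Faithful Epistemic Uncertainty Quantification through Loss Minimisation Is Necessarily Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order learners are meant to acquire their epistemic uncertainty by minimising a loss on the training data. The losses in common use are known to fail at this. We ask which learners can succeed when the loss is arbitrary, contains any regulariser, and depends on the sample size in any way. We call a loss faithful if, in large samples, it ranks the learner's estimate and true sampling covariance above incorrect reports. Consider binary classification with at least three parameters, features in general position and an unknown distribution of instances. We prove that a regular, asymptotically linear learner has a faithful loss only if it asymptotically performs Bayesian inference on the observations from some region of the instance space and ignores all others. The Bayesian loss is faithful for every fixed region, and the bound of three parameters is sharp. We also show that pointwise losses fail under every regularisation schedule once some observations are irrelevant to the prediction, and we give counterparts of the main result for general outcomes and for misspecified models.

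## 1 Introduction

A prediction can be uncertain because the outcome is random given the instance, or because the predictor was fitted to a finite sample. These two kinds of uncertainty are called *aleatoric* and *epistemic*. Evidential methods try to capture both with one model, which outputs a distribution over probability distributions and is trained by minimising a second-order loss (Sensoy et al., 2018; Charpentier et al., 2020; Amini et al., 2020).

Bengs et al. (2022) examined this approach for a single coin. They found that the usual losses give an uncertainty that is either absent from the start or never disappears. They asked whether another loss could do better, and observed that the regularisation weight could be made to decay with the sample size $N$. They also suggested, without proof, that second-order learning has to be Bayesian and cannot do without a prior.

Later work ruled out proper second-order scoring rules under conditions on the loss (Bengs et al., 2023) and computed the minimisers of the standard objectives (Shen et al., 2024; Carlotti et al., 2026). Jürgens et al. (2024) proposed a quantitative benchmark: the reported uncertainty should match the sampling distribution of the first-order predictor. These results concern particular objectives, or properness for a single label. They do not say what can be achieved by a loss that is told the sample size.

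For a single coin, the answer is simple, because the log-loss with regularisation weight $1/N$ returns the posterior. With instances, the correct uncertainty also depends on their unknown distribution, which no schedule can supply. A Gibbs posterior can be calibrated by its learning rate when a generalised information equality holds, and in general not otherwise (Chernozhukov and Hong, 2003; Kleijn and van der Vaart, 2012; Frazier et al., 2023). This, too, concerns one family of objectives. Existing characterisations of Bayesian updating start from coherence axioms or from the Gibbs form (Bissiri et al., 2016; McAlinn and Takanashi, 2026).

In this paper, the only structure imposed on the objective is that it is a sum over observations. Our main result (Theorem 3) shows that, for binary classification with sufficiently rich features, *faithfulness forces statistical efficiency*. A learner may discard observations according to their instance, but on those it keeps, it must agree asymptotically with the Bayesian posterior. For example, no second-order loss can faithfully teach a logistic model fitted by the Brier score its own uncertainty.

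Section 3 describes the admissible losses and the obstruction behind this result. Section 4 states the theorems, which are proved in the appendix.

## 2 Setting and Notation

The data $\mathcal D=(z^{(1)},\dots,z^{(N)})$, with $z=(x,y)\in\mathcal X\times\mathcal Y$, are drawn i.i.d. from a distribution $P$ in a class $\mathcal P$. We write $Pf$ for $\mathbb E_Pf$ and call the distribution of $x$ the *design*. First-order (level-1) hypotheses $h_\phi$ are indexed by an open set $\Phi\subseteq\mathbb R^d$. Throughout,
$$r=d(d+1)/2$$
is the number of free entries of a covariance matrix.

### 2.1 Learning Predictive Models

Every $P\in\mathcal P$ has a target $\phi_P\in\Phi$. We assume that if $P_0,P_1\in\mathcal P$ have the same target, then $(P_0+P_1)/2$ belongs to $\mathcal P$ and has that target too. This holds, for instance, when $\mathcal P$ is convex and $\phi_P$ is the unique minimiser of a risk.

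A *learner* is a sequence of estimators that is asymptotically linear at every $P\in\mathcal P$:
$$\sqrt N(\hat\phi_N-\phi_P)=\frac1{\sqrt N}\sum_{n=1}^N\psi_P(z^{(n)})+o_P(1),\qquad P\psi_P=0,\qquad V_P:=P\psi_P\psi_P^\top\succ0 .\tag{1}$$
The function $\psi_P$ is its *influence function*. The learner is *regular* if the following hold.

- **(R1)** Along every path $P_\varepsilon$ in $\mathcal P$ that is differentiable in quadratic mean at $P$ with score $\alpha$, we have $\phi_{P_\varepsilon}=\phi_P+\varepsilon P(\psi_P\alpha)+o(\varepsilon)$.
- **(R2)** The target and the covariance are continuous in $u$ along every family $(1+u_1\alpha_1+\dots+u_k\alpha_k)P$ in $\mathcal P$ with bounded $\alpha_i$.

Condition (R1) is the usual characterisation of regularity for asymptotically linear estimators (Newey, 1990).

The main example is a *smooth risk minimiser*. It uses a loss $\ell(\phi,z)$ whose first three derivatives in $\phi$ are continuous and are bounded in $z$, locally uniformly in $\phi$. The target is the unique minimiser of $P\ell(\phi,\cdot)$, the estimate is a consistent stationary point of the empirical risk, and the matrices
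$$A_P=P\,\nabla^2\ell(\phi_P,\cdot),\qquad B_P=P\,\nabla\ell(\phi_P,\cdot)\nabla\ell(\phi_P,\cdot)^\top$$
are positive definite. Then (1) holds with
$$\psi_P=-A_P^{-1}\nabla\ell(\phi_P,\cdot),\qquad V_P=A_P^{-1}B_PA_P^{-1}$$
(van der Vaart, 1998, Theorem 5.41).

### 2.2 Level-2 Reports

A *report* is a pair $(m,V)$ with $m\in\Phi$ and $V\succ0$. It expresses the belief $\phi\sim\mathcal N(m,V/N)$. The corresponding second-order (level-2) hypothesis $H_{m,V}$ maps $x$ to the distribution of $h_\phi(x)$ under this belief. Any other encoding, such as a Beta distribution with the same mean and variance, would serve equally well.

We call $(\hat\phi_N,V_P)$ the *honest report*. By (1), its credible ellipsoids have asymptotically correct coverage. It is the large-sample form of the reference distribution of Jürgens et al. (2024), centred at the estimate.

### 2.3 Special Scenarios

Fix a design $\mu$. Let $[\mu]$ be the set of designs whose density with respect to $\mu$ is bounded away from $0$ and $\infty$. A map $g:\mathcal X\to\mathbb R^d$ is in *general position* if $q(g(x))\neq0$ for $\mu$-almost all $x$, for every non-zero homogeneous polynomial $q$.

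**Binary classification.** Here $\mathcal Y=\{0,1\}$, and $h_\phi(x)=p_\phi(1\mid x)\in(0,1)$ is identifiable and continuously differentiable in $\phi$. The tangent features and the score are
$$g_\phi(x)=\frac{\nabla h_\phi(x)}{\sqrt{h_\phi(x)(1-h_\phi(x))}},\qquad s_\phi(x,y)=g_\phi(x)\,\frac{y-h_\phi(x)}{\sqrt{h_\phi(x)(1-h_\phi(x))}} .$$
We assume that $g_\phi$ is bounded, locally uniformly in $\phi$. The model is then differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). The class $\mathcal P$ consists of the distributions $P_{\nu,\phi}$ with design $\nu\in[\mu]$ and labels drawn from $h_\phi$, where $\phi\in\Phi$. The target of $P_{\nu,\phi}$ is $\phi$.

**Logistic regression.** This is the case $h_\phi(x)=\sigma(\phi^\top x)$, where $\sigma$ is the logistic function, $\Phi=\mathbb R^d$, and $\mu$ has a Lebesgue density and bounded support. The tangent features are positive multiples of $x$, so they are in general position. General position also holds with an intercept, and for a linear output layer on algebraically independent analytic features.

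## 3 Learning Level-2 Predictors

### 3.1 Losses, Regularisers and Schedules

A *level-2 loss* is any sequence of functions $L_N(m,V;z)$ with values in $(-\infty,\infty]$. It defines the objective
$$R_N(m,V)=\sum_{n=1}^NL_N(m,V;z^{(n)}).\tag{2}$$
No continuity or convexity is assumed. Any regulariser $\Omega_N(m,V)$ is covered by adding $\Omega_N/N$ to $L_N$.

Evidential methods use *pointwise* losses $L_{2,N}(H_{m,V}(x),y)$, in which even the regulariser sees only the prediction at $x$. The *Bayesian loss* of Bissiri et al. (2016) regularises the belief about $\phi$ instead:
$$L_N(m,V;z)=\mathbb E_{\phi\sim Q}\,\ell(\phi,z)+\frac cN\,d_{KL}(Q,Q_0),\qquad Q=\mathcal N(m,V/N).\tag{3}$$
For concreteness, we take the prior $Q_0$ to be standard normal. The form (2) also covers other divergences (Knoblauch et al., 2022) and losses that are non-linear in $Q$, such as the log-loss of the predictive distribution.

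### 3.2 Pooling Two Data Sources

Consider least squares in the model $y=\phi x+|x|\xi$, where $\xi$ is a random sign. Then $V_P=Px^4/(Px^2)^2$. This equals $1$ if $|x|=1$ always, and also if $|x|=3$ always. For the equal mixture of these two designs, it equals $41/25$.

Suppose that an objective prefers $V=1$ to $V=41/25$ on a sample from each source. Shuffling the two samples into two mixed samples does not change the total loss of any report. The objective therefore still prefers $V=1$ on at least one of the mixed samples, where this report is overconfident.

This is a sample version of the principle that elicitable statistics have convex level sets (Osband, 1985; Lambert et al., 2008). We will show that pooling constrains the entire influence function. A count of dimensions, in the spirit of elicitation complexity (Frongillo and Kash, 2021), then shows that a covariance matrix has too few entries to meet the constraint unless the learner is efficient.

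## 4 Formal Results

Bengs et al. (2022) ask a level-2 loss to reward both a correct location and an appropriate spread. We formalise each requirement as a comparison of two reports. Let
$$U_N(t,\delta)=\{m\in\Phi:\ |\sqrt N(m-\hat\phi_N)-t|<\delta\}.$$

**Definition 1.** A level-2 loss is *faithful* for a learner if the following hold for every $P\in\mathcal P$.

- **(B1)** For every $t\ne0$ there is a $\delta>0$ such that, on events of probability tending to one, $R_N(m,V_P)<R_N(m',V_P)$ for all $m\in U_N(0,\delta)$ and $m'\in U_N(t,\delta)$.
- **(B2)** For every $V\neq V_P$ there is a $\delta>0$ such that, on events of probability tending to one, $R_N(m,V_P)<R_N(m,V)$ for all $m\in U_N(0,\delta)$.

No margin is required in either inequality. The tolerance $\delta$ says that the ranking survives rounding the location by a small fraction of a standard error.

Both conditions follow from the hypothesis normally used to show that the minimiser of (2) is asymptotically honest. Suppose that, for some constants $c_N>0$ and every $V$,
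$$c_N\big[R_N(\hat\phi_N+t/\sqrt N,V)-R_N(\hat\phi_N,V_P)\big]\longrightarrow\Gamma_P(t,V)\tag{4}$$
in probability, uniformly for bounded $t$. If $\Gamma_P$ is continuous in $t$ and has the unique minimiser $(0,V_P)$, then (B1) and (B2) hold for small $\delta$.

**A criterion for faithfulness.** The first theorem applies to any outcome space and any hypothesis space. It says that the honest report must determine how the learner uses each observation.

**Theorem 1.**

(a) *Suppose that a learner has a faithful loss. Let $P_0,P_1\in\mathcal P$ have the same target and the same covariance $V$, and let $P=(P_0+P_1)/2$. Then $V_P=V$, and $\psi_P=\psi_{P_i}$ holds $P_i$-almost surely for $i=0,1$.*

(b) *If a smooth risk minimiser has a faithful loss, then $A_P=\Lambda(\phi_P,V_P)$ on $\mathcal P$ for some function $\Lambda$. Conversely, if this identity holds for a continuous function $\Lambda$ on the set of reports, then a faithful loss exists.*

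**Pointwise losses.** Call an observation $z$ *neutral* if, for every $N$, the value $L_N(m,V;z)$ is finite and independent of $(m,V)$.

**Theorem 2.** *Let $P_1$ be concentrated on the neutral observations of a level-2 loss. If $P_0$ and $(P_0+P_1)/2$ belong to $\mathcal P$ and have the same target, then the loss is not faithful for any learner.*

For a finite pointwise loss, $(x,y)$ is neutral whenever the prediction at $x$ is governed by parameters other than $\phi$. This happens when $x$ falls into another leaf of a tree, or when $x$ indicates which of two coins was tossed. A schedule in $N$ thus repairs the case of one coin, but no pointwise loss and no schedule repairs the case of two. The prior term in (3) escapes the theorem because it is charged regardless of the instance.

**Faithful learners are Bayesian.** For a set $E\subseteq\mathcal X$ and $P=P_{\nu,\phi}$, let $I_E=\nu(1_E\,g_\phi g_\phi^\top)$. This is the Fisher information of the labels observed in $E$.

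**Theorem 3.** *Consider binary classification with $d\ge3$, and suppose that a regular learner has a faithful loss. Then, for every $P=P_{\nu,\phi}$ with $g_\phi$ in general position, there is a set $E\subseteq\mathcal X$ with $\nu(E)>0$ such that*
$$\psi_P(x,y)=1_E(x)\,I_E^{-1}s_\phi(x,y)\quad P\text{-a.s.},\qquad V_P=I_E^{-1}.\tag{5}$$
*For logistic regression, let $\Pi_E$ be the posterior given the observations with $x^{(n)}\in E$, under any prior with a positive continuous density. Then*
$$\big\|\mathcal N(\hat\phi_N,V_P/N)-\Pi_E\big\|_{TV}\longrightarrow0\quad\text{in probability}.\tag{6}$$
*The same holds for any other model in which $\Pi_E$ satisfies the Bernstein–von Mises theorem.*

The set $E$ may depend on $P$. We say that the learner *discards no data* at $P$ if $\psi_P\ne0$ almost surely. In that case $E=\mathcal X$, so the estimate is efficient and the honest report merges with the ordinary posterior. The hypotheses mention neither a prior nor any optimality of the learner.

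The next proposition shows that neither the set $E$ nor the bound on $d$ can be removed. Part (a) is a standard computation in variational inference (cf. Wang and Blei, 2019).

**Proposition 1.**

(a) *Consider a smooth risk minimiser with $\Phi=\mathbb R^d$, bounded third derivatives, and $B_P=cA_P$ on $\mathcal P$. Then (3) is faithful. In particular, in logistic regression, every fixed $E$ with $\mu(E)>0$ occurs in Theorem 3.*

(b) *Theorem 3 is false for $d=1$ and $d=2$.*

**General outcomes.** For arbitrary $\mathcal Y$, there is a counterpart for risk minimisers with a real-valued output. Let $\ell(\phi,z)=L_1(f_\phi(x),y)$, with $f$ and $L_1$ twice differentiable. Fix a conditional distribution of $y$ given $x$, and let $\mathcal P$ combine it with all designs in $[\mu]$. Assume that one parameter $\phi^*$ is the target for all these designs and that $\mathbb E[L_1'\mid x]=0$. Here primes denote derivatives in the first argument at $f_{\phi^*}(x)$. Put
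$$a(x)=\mathbb E[L_1''\mid x],\qquad b(x)=\mathbb E[(L_1')^2\mid x].$$

**Theorem 4.** *Let $d\geq3$ and let $\nabla f_{\phi^*}$ be in general position. A smooth risk minimiser of this form has a faithful loss if and only if $b=ca$ almost everywhere for a constant $c>0$.*

The condition gives $B_P=cA_P$, under which the Bayesian loss already yields the correct covariance. Where that loss fails, no other loss succeeds. For least squares, the condition says that the noise variance is constant. For logistic regression with the Brier score, $b/a$ is proportional to $h_{\phi^*}(1-h_{\phi^*})$, so no faithful loss exists when $\phi^*\neq0$.

**Misspecification.** Theorem 3 leaves a single candidate on the model. Theorem 1 then determines its behaviour near the model, and this leads to a contradiction.

**Theorem 5.** *Consider logistic regression with $d\geq3$. Let $\mathcal P$ consist of all distributions whose density with respect to $P_{\mu,0}$ is bounded away from $0$ and $\infty$. Take any target, in the sense of Section 2.1, that equals $\phi$ at every $P_{\nu,\phi}$. Then no regular learner that discards no data at the distributions $P_{\nu,\phi}$ has a faithful loss.*

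**Discussion.** The proofs of the negative results never use that (B1) and (B2) refer to the same loss. They therefore also cover methods that train location and spread with separate objectives.

The results do not say that $V_P$ is hard to estimate. Sandwich estimators, the bootstrap, the non-additive objective of Frazier et al. (2023) and the separate density model of Carlotti et al. (2026) all lie outside (2). The theorems concern *direct* prediction, in which the loss sees only the reported belief and one observation.

The scope is limited in three further ways. Definition 1 asks for a stable ranking of reports, which is more than asking that the exact minimiser be correct. The learner is asymptotically linear, with $d$ fixed. Finally, Theorem 3 is restricted to two classes and to features in general position. It covers linear output layers on suitable features, but not networks whose tangent features satisfy polynomial identities. Theorems 1 and 2 do not need this last restriction.

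## 5 Conclusion

Allowing a second-order loss to depend on the sample size removes the difficulty found in coin tossing. A different difficulty appears when the design is unknown: an additive objective keeps any preference that two data sources share, although pooling them may change the correct uncertainty. For binary classification with rich features, this singles out Bayesian inference on a part of the data. It also rules out pointwise regularisation when some observations are neutral. In this setting, both parts of the suggestion of Bengs et al. (2022) are therefore correct. A description of all faithful learners for more than two classes, or for a growing number of parameters, remains open.

## A Proof of Theorem 1

**Part (a).** Write $\phi$ for the common target, $\psi=\psi_P$ and $\psi_i=\psi_{P_i}$. Since $P_i\le2P$, we have $\psi\in L^2(P_i)$. Put $\gamma=P_0\psi=-P_1\psi$.

*Step 1: the coupling.* Draw independent samples $\mathcal D_0=(z_0^{(n)})$ from $P_0$ and $\mathcal D_1=(z_1^{(n)})$ from $P_1$, both of size $N$, together with independent fair signs $\epsilon_n$. If $\epsilon_n=1$, put $z_0^{(n)}$ into $\mathcal D_2$ and $z_1^{(n)}$ into $\mathcal D_3$. Otherwise, do the reverse. Each of $\mathcal D_2$ and $\mathcal D_3$ is an i.i.d. sample from $P$. If $R^i$ denotes the objective on $\mathcal D_i$, then
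$$R^0+R^1=R^2+R^3.\tag{7}$$

Let $T_{i,N}=\sqrt N(\hat\phi_N(\mathcal D_i)-\phi)$. By (1) and the central limit theorem, the vectors $T_{0,N}$ and $T_{1,N}$ and the sums
$$\frac1{\sqrt N}\sum_n\big(\psi(z_i^{(n)})-P_i\psi\big)\quad(i=0,1),\qquad \frac1{\sqrt N}\sum_n\epsilon_n\big(\psi(z_0^{(n)})-\psi(z_1^{(n)})\big)$$
converge jointly to a centred Gaussian vector $(T_0,T_1,S_0,S_1,\Xi)$. The blocks $(T_0,S_0)$, $(T_1,S_1)$ and $\Xi$ are uncorrelated, hence independent. By (1) for $P$, the vectors $T_{2,N}$ and $T_{3,N}$ converge jointly with these to $(S_0+S_1\pm\Xi)/2$.

Let $\mathcal S_i$ be the support of $(T_i,S_i)$, which is a linear space. Take $(t,s_0)\in\mathcal S_0$ and $(t,s_1)\in\mathcal S_1$, and put $t'=(s_0+s_1)/2$. Zero lies in the support of $\Xi$. By the portmanteau theorem, for every $\delta>0$ the event
$$|T_{0,N}-t|,\ |T_{1,N}-t|,\ |T_{2,N}-t'|,\ |T_{3,N}-t'|<\delta\tag{8}$$
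has probability bounded away from zero for large $N$. It therefore meets any finite intersection of events whose probabilities tend to one.

*Step 2: the covariance.* Suppose that $V_P\neq V$, and use (8) with $t=t'=0$ and small $\delta$. Then $\phi\in U_N(0,\delta)$ for all four samples. By (B2), with positive probability,
$$R^i(\phi,V)<R^i(\phi,V_P)\quad(i=0,1),\qquad R^i(\phi,V_P)<R^i(\phi,V)\quad(i=2,3).$$
This contradicts (7). Hence $V_P=V$.

*Step 3: the location.* Suppose that $t'\ne t$ in (8). Put $m=\phi+t/\sqrt N$ and $m'=\phi+t'/\sqrt N$. On the event (8), we have $m\in U_N(0,\delta)$ and $m'\in U_N(t'-t,\delta)$ for $\mathcal D_0$ and $\mathcal D_1$. For $\mathcal D_2$ and $\mathcal D_3$, the roles are reversed. By (B1), with positive probability the first two samples strictly prefer $(m,V)$ and the last two strictly prefer $(m',V)$. This again contradicts (7). Thus
$$(t,s_0)\in\mathcal S_0,\ (t,s_1)\in\mathcal S_1\quad\Longrightarrow\quad s_0+s_1=2t.\tag{9}$$

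*Step 4: the influence function.* Taking $t=s_1=0$ in (9) shows that $(0,s_0)\in\mathcal S_0$ only if $s_0=0$. Since $V\succ0$, the space $\mathcal S_0$ projects onto all of $\mathbb R^d$ in its first component. It is therefore the graph of a matrix $M_0$. Likewise, $\mathcal S_1$ is the graph of a matrix $M_1$. By (9), $M_0=\mathrm{Id}+\Delta$ and $M_1=\mathrm{Id}-\Delta$ for some $\Delta$.

The identity $S_i=M_iT_i$ says that $\psi-M_i\psi_i$ has zero covariance under $P_i$. Hence $\psi=\gamma+M_0\psi_0$ under $P_0$, and $\psi=-\gamma+M_1\psi_1$ under $P_1$. It follows that
$$V=P\psi\psi^\top=\gamma\gamma^\top+\tfrac12\big(M_0VM_0^\top+M_1VM_1^\top\big)=V+\gamma\gamma^\top+\Delta V\Delta^\top .$$
So $\gamma=0$ and $\Delta=0$, which proves (a).

**Part (b).** Let $P_0$ and $P_1$ have the same target and covariance, and let $P$ be their midpoint. Part (a) gives $(A_P^{-1}-A_{P_i}^{-1})\nabla\ell=0$ almost surely under $P_i$. Since $B_{P_i}\succ0$, we obtain $A_{P_0}=A_P=A_{P_1}$. This proves that $\Lambda$ exists.

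Conversely, write $\Lambda=\Lambda(m,V)$ and define, using the Frobenius norm,
$$L_N(m,V;z)=\ell(m,z)+\frac1N\big\|\Lambda-\nabla^2\ell(m,z)\big\|^2+\frac1N\big\|\Lambda V\Lambda-\nabla\ell(m,z)\nabla\ell(m,z)^\top\big\|^2 .$$
Expand the first term at the stationary point $\hat\phi_N$, and apply the law of large numbers to the other two. This gives (4) with $c_N=1$ and
$$\Gamma_P(t,V)=\tfrac12t^\top A_Pt+\|\Lambda-A_P\|^2+\|\Lambda V\Lambda-B_P\|^2,\qquad\Lambda=\Lambda(\phi_P,V).$$
This function vanishes exactly when $t=0$, $\Lambda=A_P$ and $A_PVA_P=B_P$, that is, exactly at $(0,V_P)$. ∎

## B Proof of Theorem 2

Suppose that the loss is faithful for some learner. Put $P=(P_0+P_1)/2$ and $V=V_{P_0}$, and use the coupling of Appendix A without $T_{1,N}$. The objective $R^1$ is now finite and constant. A strict preference of $R^0$ is therefore a strict preference of $R^0+R^1$.

Step 2 gives $V_P=V$. Step 3 with $s_1=0$ gives $S_0=2T_0$. Since $P_0\le 2P$,
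$$4V=\operatorname{Cov}_{P_0}(\psi_P)\preceq P_0\psi_P\psi_P^\top\preceq2V_P=2V .$$
This is impossible, because $V\succ0$. ∎

## C Proof of Theorem 3

Faithfulness gives an upper bound on the dimension of a certain function space (Lemma 1). An algebraic lower bound (Lemmas 2 and 3) shows that only the efficient influence function meets it.

### C.1 An upper bound on the dimension

**Lemma 1.** *Fix a conditional distribution of $y$ given $x$. Suppose that its combinations with all designs in $[\mu]$ belong to $\mathcal P$ and have the same target. Let the learner satisfy (R2) and have a faithful loss. Fix $\nu\in[\mu]$ and a linear space $\mathcal F\subseteq L^1(\nu)$. Assume that $\nu'f=\nu f$ for all $f\in\mathcal F$ whenever $\nu'\in[\mu]$ yields the same covariance and influence function as $\nu$. Then $\dim\mathcal F\le r+1$.*

*Proof.* Otherwise, there are $f_1,\dots,f_{r+1}\in\mathcal F$ such that $1,f_1,\dots,f_{r+1}$ are linearly independent. By duality, there are bounded functions $\alpha_i$ with $\nu\alpha_i=0$ and $\nu(\alpha_if_j)=\delta_{ij}$. For small $\varepsilon>0$ and all $u$ in the unit sphere $S^r\subset\mathbb R^{r+1}$, the design
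$$\nu_u=\Big(1+\varepsilon\sum_iu_i\alpha_i\Big)\nu$$
belongs to $[\mu]$. By (R2), its covariance defines a continuous map $S^r\to\mathbb R^r$.

By the Borsuk–Ulam theorem (Matoušek, 2003), every such map takes the same value at some antipodal pair $\pm u$. The midpoint of $\nu_u$ and $\nu_{-u}$ is $\nu$. By Theorem 1(a), $\nu_u$ and $\nu$ yield the same covariance and influence function. Hence $\varepsilon u_j=\nu_uf_j-\nu f_j=0$ for all $j$, contradicting $|u|=1$. ∎

### C.2 Products of function spaces

In this subsection, functions are measurable and identified when equal almost everywhere. Let $G$ be the span of the components of a map $g$ in general position. For function spaces $W$ and $U$, let $WU$ be the span of all products $wu$ with $w\in W$ and $u\in U$.

We work over $\mathbb C$. Complexifying real spaces changes no dimension, and general position extends to complex polynomials by taking real and imaginary parts. Homogeneous polynomials in $g$ can be identified with the functions they define, so $\dim G=d$ and $\dim G^2=r$. General position persists on every subset of positive measure.

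The next lemma is a linear analogue of a sumset inequality of Ruzsa (1994). Analogues of such inequalities in function fields are studied by Bachoc et al. (2018). We need a version that allows zero divisors. Put
$$\kappa(a)=d+(d-1)+\dots+(d-a+1),$$
so that $\kappa(d)=r$.

**Lemma 2.** *Let $\dim W=a$ with $1\le a\le d$.*

(i) *We have $\dim WG\ge\kappa(a)$.*

(ii) *Suppose that $a=d$ and that every non-zero element of $W$ is non-zero almost everywhere. Then $\dim WU\ge r+\dim U-d$ for every finite-dimensional $U\supseteq G$.*

*Proof.* Dividing all spaces by $g_d$, we may assume that $G$ is spanned by $1,t_1,\dots,t_{d-1}$, where every non-zero polynomial in the $t_i$ is non-zero almost everywhere.

We first show that, for finite-dimensional $W\ne0$ and $U$, there are subspaces $W'\subset W$ of codimension one and $U'\subseteq U$ of codimension at most one with
$$\dim WU\ge\dim W'U'+\dim(U\cap G).\tag{10}$$
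The idea is to evaluate functions and their first derivatives at a point. Since the functions are only measurable, we construct this evaluation algebraically.

Fix $0\ne w_0\in W$. The algebra of functions on $\{w_0\ne0\}$ contains the field $\mathbb K=\mathbb C(t_1,\dots,t_{d-1})$. Consider its $\mathbb K$-subalgebra generated by $W$, $U$ and $1/w_0$. Let $\pi$ denote restriction to $\{w_0\neq0\}$ followed by the quotient of this subalgebra by a maximal ideal. We use three standard facts (Lang, 2002, Chapters VIII and IX):

1. A field that is finitely generated as a $\mathbb K$-algebra is a finite extension of $\mathbb K$.
2. In characteristic zero, derivations extend to finite extensions.
3. Every non-zero finitely generated $\mathbb C$-algebra has a $\mathbb C$-algebra homomorphism to $\mathbb C$.

By the first two facts, the derivations $\partial_i=\partial/\partial t_i$ extend to the quotient field. Let $v$ range over bases of $W$, $U$ and $G$. By the third fact, there is a homomorphism $e$ to $\mathbb C$ from the $\mathbb C$-algebra generated by the elements $\pi v$, $\partial_i\pi v$ and $1/\pi w_0$. On the $\mathbb C$-algebra generated by $W$, $U$ and $G$, define
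$$j_0=e\circ\pi,\qquad j_i=e\circ\partial_i\circ\pi\quad(1\le i<d),\qquad j=(j_0,\dots,j_{d-1}).$$
Then $j_0$ is multiplicative, $j_0(w_0)\neq0$, and
$$j_i(vv')=j_i(v)j_0(v')+j_0(v)j_i(v')\quad(i\ge1).$$
Moreover, $j$ is injective on $G$, because $j(1)=(1,0,\dots,0)$ and $j_i(t_l)=\delta_{il}$ for $i\geq1$.

Put $W'=W\cap\ker j_0$ and $U'=U\cap\ker j_0$. The product rule shows that $j$ vanishes on $W'U'$. It also shows that $v\mapsto j(w_0v)$ is injective on $G$. So $j$ has rank at least $\dim(U\cap G)$ on $WU$, which proves (10).

Now let $U\supseteq G$ and apply (10) $a-1$ times. After $i$ steps, the remaining subspace of $U$ meets $G$ in dimension at least $d-i$. We obtain $0\neq w\in W$ and $U''\subseteq U$ of codimension at most $a-1$ such that
$$\dim WU\ge\kappa(a)-(d-a+1)+\dim wU''.$$
For (i), take $U=G$ and note that multiplication by $w\ne0$ is injective on $G$. In (ii), multiplication by $w$ is injective on all functions, so $\dim wU''\ge\dim U-d+1$. ∎

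**Lemma 3.** *Let $d\ge3$, $\dim W=d$ and $\dim W(W+G)\le r+1$. Then $W=1_EG$, where $E$ is the set on which the elements of a basis of $W$ do not all vanish.*

*Proof.* All functions in $W(W+G)$ vanish outside $E$, so we may restrict everything to $E$. Put $U=W+G$. We must show that $\dim U=d$.

Suppose first that a non-zero element of $W$ vanishes on a set $F\subseteq E$ of positive measure. Let $W_1$ be the space of all elements of $W$ that vanish on $F$, and let $a=\dim W_1$. By the definition of $E$, we have $1\le a\le d-1$. Restriction to $F$ maps $WG$ onto $W|_F\,G|_F$, and its kernel contains $W_1G$. By Lemma 2(i),
$$\dim WG\ge\kappa(d-a)+\kappa(a)=r+a(d-a)\ge r+2,$$
a contradiction. Lemma 2(ii) therefore applies and gives $\dim U\le d+1$.

Suppose now that $\dim U=d+1$. Then $G'=W\cap G$ has dimension $d-1$, and $W=G'+\mathbb Cw$ with $w\notin G$. The space $WU$ contains $G'G+wG+\mathbb Cw^2$. Here $G'G\subset G^2$ has dimension $r-1$, and $wG$ has dimension $d$.

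If $wG\cap G^2=0$, then $\dim WU\ge r-1+d\geq r+2$, a contradiction.

Otherwise, $w=q/l$ for a quadratic form $q$ and a non-zero linear form $l$ in $g$. Since $w\notin G$, the form $l$ does not divide $q$. If $wl'\in G^2$ for a linear form $l'$, then $l$ divides $ql'$ and hence $l'$. So $\dim(wG\cap G^2)=1$. Furthermore, $w^2\notin G^2+wG$, because multiplying such a relation by $l^2$ would show that $l$ divides $q^2$. Thus
$$\dim WU\ge(r-1)+(d-1)+1\ge r+2,$$
again a contradiction. Hence $\dim U=d$, and $W=G$ on $E$. ∎

### C.3 Completion of the proof

Fix $P=P_{\nu,\phi}$, and abbreviate $h=h_\phi$ and $g=g_\phi$. A change of design leaves the target unchanged. So (R1) gives $P(\psi_P\alpha)=0$ for every bounded function $\alpha(x)$ with mean zero. Together with $P\psi_P=0$, this yields $\mathbb E[\psi_P\mid x]=0$. Because $y$ is binary, it follows that
$$\psi_P(x,y)=w(x)\,\frac{y-h(x)}{\sqrt{h(x)(1-h(x))}}$$
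for a square-integrable map $w:\mathcal X\to\mathbb R^d$. Applying (R1) to changes of $\phi$, and using the definition of $V_P$, we get
$$\nu(wg^\top)=\mathrm{Id},\qquad\nu(ww^\top)=V_P.\tag{11}$$
In particular, the components of $w$ span a space $W$ of dimension $d$.

Any design $\nu'$ with the same influence function and covariance also satisfies (11). The entries of $wg^\top$ and $ww^\top$ span $W(W+G)$, so Lemma 1 gives $\dim W(W+G)\le r+1$. By Lemma 3, $w=1_EMg$ for a real matrix $M$. Now (11) gives $M=I_E^{-1}$ and $V_P=I_E^{-1}$. This proves (5).

For (6), note that $\Pi_E$ is the posterior given the censored observations $(x,1_E(x)y)$. These have score $1_Es_\phi$ and information $I_E$. The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) states that $\Pi_E$ merges in total variation with
$$\mathcal N\Big(\phi+\frac1N\sum_nI_E^{-1}1_E(x^{(n)})s_\phi(z^{(n)}),\ I_E^{-1}/N\Big),$$
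provided that, for every $\varepsilon>0$, there are uniformly consistent tests of $\phi$ against $\{\phi':|\phi'-\phi|\ge\varepsilon\}$. By (1) and (5), the mean of this distribution is $\hat\phi_N+o_P(N^{-1/2})$, which gives (6).

In logistic regression, such tests can be based on the norm of the sample mean of the bounded vector $1_E(x)(y-h_\phi(x))x$. Its expectation is zero under $\phi$. Under $\phi+\tau v$, with $|v|=1$ and $\tau\geq\varepsilon$, monotonicity of $\sigma$ shows that the expectation has inner product with $v$ at least
$$\nu\big(1_E\,(h_{\phi+\varepsilon v}-h_\phi)\,v^\top x\big).$$
This quantity is positive and continuous in $v$, hence bounded away from zero. ∎

## D Proof of Proposition 1

**Part (a).** Let $m=\hat\phi_N+t/\sqrt N$. Taylor expansion at the stationary point $\hat\phi_N$ gives, uniformly for bounded $t$,
$$\sum_n\mathbb E_{\phi\sim Q}\,\ell(\phi,z^{(n)})=\sum_n\ell(\hat\phi_N,z^{(n)})+\tfrac12t^\top A_Pt+\tfrac12\operatorname{tr}(A_PV)+o_P(1).$$
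Moreover,
$$2\,d_{KL}(Q,Q_0)=|m|^2+\operatorname{tr}(V)/N-d-\log\det V+d\log N .$$
Hence (4) holds with $c_N=1$ and
$$\Gamma_P(t,V)=\tfrac12\big[t^\top A_Pt+\operatorname{tr}(A_PV)-c\log\det V\big]+\text{const}.$$
The unique minimiser is $(0,cA_P^{-1})=(0,V_P)$. For the last assertion, take $\ell=-1_E(x)\log p_\phi(y\mid x)$, for which $A_P=B_P=I_E$.

**Part (b).** Let $\mu$ be uniform on $[1,2]$ and let $\Phi$ be the open unit ball. Take
$$h_\phi(x)=\tfrac12\big(1+\sin(\phi^\top g(x))\big),\qquad |g|\le\sqrt2 .$$
The tangent features of this model equal $g$ for every $\phi$. The learner minimises the weighted log-loss $-\omega(x)\log p_\phi(y\mid x)$ over the closed unit ball, with a positive weight $\omega$. For the choices below, it is a regular smooth risk minimiser with $\psi_P=\omega A_P^{-1}s_\phi$. This is not of the form (5), because $\omega G\ne G$.

For $d=1$, take $g(x)=x/2$ and $\omega=g^{-2}$. Then $A_P=1$ for all $P$.

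For $d=2$, take $g(x)=x^{-3/2}(1,x)^\top$ and $\omega(x)=x$. Then
$$A_P=\begin{pmatrix}\nu x^{-2}&\nu x^{-1}\\ \nu x^{-1}&1\end{pmatrix},\qquad B_P=\begin{pmatrix}\nu x^{-1}&1\\ 1&\nu x\end{pmatrix}.$$
With the standard basis $e_1,e_2$, we have $A_Pe_2=B_Pe_1$. Therefore
$$V_P^{-1}e_2=A_PB_P^{-1}A_Pe_2=A_Pe_1.$$
So $A_P$ is the symmetric matrix with first column $V_P^{-1}e_2$ and lower right entry $1$.

In both cases, $g$ is in general position and $A_P$ is a continuous function of $V_P$. Theorem 1(b) provides a faithful loss. ∎

## E Proof of Theorem 4

Put $g=\nabla f_{\phi^*}$ and let $G$ be the span of its components. Since $\mathbb E[L_1'\mid x]=0$, the design $\nu$ gives
$$A_P=\nu(a\,gg^\top),\qquad B_P=\nu(b\,gg^\top).$$
If $b=ca$, then $A_P=cV_P^{-1}$, and Theorem 1(b) provides a faithful loss.

Conversely, suppose that a faithful loss exists. Condition (R2) follows from the formulas above. Two designs with the same influence function and covariance have the same $A_P$, as in Appendix A, and hence the same $B_P$. Lemma 1 gives
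$$\dim(aG^2+bG^2)\le r+1.$$
Neither $a$ nor $b$ is zero almost everywhere, so both summands have dimension $r$. The space $S=\{q\in G^2:bq\in aG^2\}$ therefore has dimension at least $r-1$.

Using a non-zero element of $S$, write $b=a\,p_1/p_2$ with coprime forms $p_1,p_2$ in $g$ of the same degree $k\le2$. If $bq=aq'$, then $a\,(p_1q-p_2q')=0$. By general position, $p_1q=p_2q'$, so $p_2$ divides $q$. If $k\ge1$, this gives $\dim S\le d$, whereas $d<r-1$ for $d\geq3$. Hence $k=0$ and $b=ca$. Finally, $c>0$ because $B_P=cA_P$. ∎

## F Proof of Theorem 5

Suppose that such a learner has a faithful loss. By Theorem 3, at every $P=P_{\nu,\phi}$ we have
$$\psi_P=V_Ps_\phi,\qquad V_P^{-1}=\nu\big(\sigma'(\phi^\top x)xx^\top\big),\qquad s_\phi=(y-h_\phi(x))x.\tag{12}$$
Fix $\phi^*\ne0$ and put $P^*=P_{\mu,\phi^*}$. We use twice that an analytic function on $\mathbb R^d$ which vanishes on a set of positive Lebesgue measure vanishes everywhere.

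*Step 1: the model produces an open set of reports.* The functions $1$ and $\sigma'(\phi^{*\top}x)x_ix_j$, $i\le j$, are linearly independent. Indeed, a linear relation would hold on all of $\mathbb R^d$. Evaluation at $x=0$ removes the constant, and the remaining quadratic form must then vanish.

Choose bounded mean-zero functions $\alpha_1,\dots,\alpha_r$ dual to the $r$ non-constant functions, and put $\nu_u=(1+\sum_iu_i\alpha_i)\mu$. The map $(\phi,u)\mapsto(\phi,V^{-1}_{P_{\nu_u,\phi}})$ is smooth and has an invertible derivative at $(\phi^*,0)$. So there is an open neighbourhood $O$ of $(\phi^*,V_{P^*})$ in which every point is the target and covariance of some $P_{\nu,\phi}$.

*Step 2: these reports force the information equality.* Let $P\in\mathcal P$ satisfy $(\phi_P,V_P)\in O$, and write $s=s_{\phi_P}$ and $h=h_{\phi_P}$. Some distribution in the model has the same target and covariance as $P$. All distributions in $\mathcal P$ have the same null sets, so Theorem 1(a) and (12) give $\psi_P=V_Ps$. Hence
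$$Ps=0,\qquad Pss^\top=V_P^{-1}.\tag{13}$$

For $v\in\mathbb R^d$, put $P_\varepsilon=(1+\varepsilon v^\top s)P$. By (R1) and (13), $\phi_{P_\varepsilon}=\phi_P+\varepsilon v+o(\varepsilon)$. By (R2), the target and covariance of $P_\varepsilon$ lie in $O$ for small $\varepsilon$. Thus (13) gives $P_\varepsilon s_{\phi_{P_\varepsilon}}=0$. Differentiating at $\varepsilon=0$ yields
$$(Pss^\top)v=P\big(h(1-h)xx^\top\big)v.$$
For binary $y$, we have $(y-h)^2-h(1-h)=(1-2h)(y-h)$. Since $v$ was arbitrary,
$$P\big[(1-2h)(y-h)\,xx^\top\big]=0.\tag{14}$$

*Step 3: the equality fails near the model.* Let $h^*=h_{\phi^*}$ and $\rho=h^*(1-h^*)$. The analytic function $(1-2h^*)x_1^2$ is non-zero and has zero gradient at the origin. It is therefore linearly independent of $x_1,\dots,x_d$. So there is a bounded function $\beta$ with
$$\mu(\beta\rho\,x)=0,\qquad\mu\big(\beta\rho\,(1-2h^*)x_1^2\big)=1.$$
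Let $P=\big(1+\varepsilon\beta(x)(y-h^*(x))\big)P^*$ with small $\varepsilon>0$. By (R2), Step 2 applies to $P$.

By the choice of $\beta$, we have $Ps_{\phi^*}=0$. The logistic risk is strictly convex, so this equation has no other solution, and (13) gives $\phi_P=\phi^*$. The upper left entry of the matrix in (14) then equals $\varepsilon\neq0$, a contradiction. ∎
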